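# An Exponential Speed Lower Bound for Safe Navigation along the Gradient of a Density Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-based navigation steers a single integrator along $\beta\nabla\rho$ and certifies the closed loop with the same function $\rho$. We show that this design is exponentially expensive in clutter. The result covers every bounded, time-varying density that keeps the free space invariant and satisfies the transport inequality wherever it is positive, away from the target. Suppose that one ball circles with speed $v$ amid uniformly spread, separated static balls of radius $r$, which fill a ball of radius $D$ around it that excludes the target. Then the top speed of the feedback is at least $ve^{\Omega(D)}$. For small obstacles the rate is sharp. On the unit lattice in $\mathbb R^n$, the least top speed is $v\exp((\tfrac12+o(1))\gamma_n r^{n-1}D)$ as $D\to\infty$ and then $r\to0$, with $\gamma_2=2.7298\ldots$. For the feedback $\beta\nabla\rho^q$, the factor $\frac12$ becomes $\frac q{q+1}$. For $\beta\nabla\log\rho$, speed $O(v)$ suffices among any number of sufficiently small, separated moving balls.

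## 1. Introduction

A navigation law for a dynamic environment must lead a robot to its target, keep it away from moving obstacles, and command velocities that the robot can produce. Convergence and safety certificates address the first two requirements. This paper studies what one such certificate costs in terms of the third.

Gradient methods are a standard source of navigation laws. Navigation functions give almost everywhere (a.e.) convergence in static sphere worlds [2]. Harmonic potentials exclude local minima and represent obstacles by boundary values [3] or by source panels [4]. Planners with Dirichlet boundary values are known to become exponentially flat in narrow passages, and taking logarithms is a known remedy [5]; the logarithm also arises from stochastic optimal control [6]. For moving obstacles, conditions on the ratio of robot speed to obstacle speed are studied in [7]. Those conditions express whether the robot can physically get through.

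Density functions provide a different certificate. They were introduced for a.e. convergence in [8], and extended to safety in [9] and to time-varying systems in [10]. Zheng, Narayanan and Vaidya [11] proposed using the gradient of the density as the feedback. Narayanan, Moyalan and Vaidya [1] carried this proposal to moving obstacles. Their analysis rests on the pair
$$u=\beta\nabla\rho,\qquad \rho_t+\nabla\cdot(\rho u)>0, \tag{1}$$
with the inequality imposed a.e. outside a neighborhood of the target, obstacles included. Related work keeps the certificate and finds the input by optimization [12, 13]. We know of no earlier lower bound on the input size required by (1) when the density may be chosen freely.

Our contributions concern separated balls in $\mathbb R^n$, $n\ge2$, and bounded densities whose feedback keeps the free space invariant.

- **Lower bound.** One obstacle that keeps moving with speed $v$ and bounded acceleration, surrounded by uniform static clutter of depth $D$, forces top speed $ve^{\Omega(D)}$ (Theorem 1). With $L$ obstacles this can be $v\exp(\Omega(L^{1/n}))$. No boundary value of the density is prescribed, and the density may use the entire future motion. For time-independent densities in such clutter, we obtain an exponential lower bound on travel time.
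- **Matching construction.** For small obstacles, we construct densities that solve the a.e. navigation problem and attain the exponent of the lower bound up to a factor tending to one with the radius (Theorem 2).
- **Source of the cost.** For $u=\beta\nabla\rho^q$, this exponent is proportional to $q/(q+1)$. For $u=\beta\nabla\log\rho$, the same construction has top speed $O(v)$.

The proofs start from the observation that (1) makes $\rho$ a subsolution of the porous medium equation in reversed time. Comparison with barriers is classical for that equation [14]. Our barriers adapt the correctors used for perforated domains [15] and the perturbed test function method [16].

Section 2 defines the class of feedbacks and treats a single obstacle. Section 3 proves the main results. Section 4 applies them to a lattice and to the explicit density of [1]. Section 5 concludes, and the Appendix proves the lemmas.

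## 2. Preliminaries and Notations

**Notations.** We write $B_s(z)$ for an open ball, $B_s=B_s(0)$, $S=\partial B_1$, and $|A|$ for volume. The robot obeys $\dot x=u$ in $\mathbb R^n$, $n\geq 2$. The target is the origin, and $X_1=\{\|x\|\ge1/4\}$. The obstacles are the balls $B_{r_k}(c_k(t))$, $k=1,\dots,L$. Their centers are bounded $C^1$ functions of $t\ge0$, and throughout
$$0<r\le r_k\le\tfrac14,\qquad \|\dot c_k\|\le v,\qquad \|c_k\|\ge1,\qquad \|c_j-c_k\|\ge1\quad(j\ne k),$$
where $v>0$. The safe set $X_s(t)$ is the complement of the obstacles. On the boundary of a ball, $\nu$ is the outward normal and $\partial_\nu$ is taken from outside. The class $C^{1,2}$ means $C^1$ in $t$ and $C^2$ in $x$.

We fix an averaging length $\ell\ge2$, a number density $N>0$ and a tolerance $\varepsilon\in(0,1)$. Constants $C$ and $O(\cdot)$ in proofs depend only on $n,\ell,N,\varepsilon$. Positive constants $c',C'$ may also depend on $r$ and on the exponent $q$ below. None depends on $D$, $L$, $v$ or the density.

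**Definition 1 (Density feedback of order $q$).** Let $\rho\ge0$ be bounded and continuous on $[0,\infty)\times\mathbb R^n$, and let $\beta>0$. Put $p=\beta\rho^q$ if $q>0$. If $q=0$, require $\rho>0$ and put $p=\beta\log\rho$. We call $u=\nabla p$ a *density feedback of order $q$* if:

1. $p$ is $C^1$ on $\{(t,x):x\in X_s(t)\}$ up to the boundary, and $C^{1,2}$ on $\{\rho>0\}$;
2. $\rho_t+\nabla\cdot(\rho u)\ge0$ wherever $x\in X_1$ and $\rho>0$;
3. $(u-\dot c_k)\cdot\nu\ge0$ on the boundary of obstacle $k$, for all $k$ and $t$.

Its *top speed* is $U=\sup\{\|u(t,x)\|:t\ge0,\ x\in X_s(t)\}$.

The design (1) has order $q=1$. The definition admits densities that are positive on the obstacles and densities that vanish there. Condition 3 is necessary for invariance of the safe set, even in the a.e. sense: where it fails, an open set of nearby safe states enters the obstacle. Section 4.2 treats the density of [1] under a weaker avoidance requirement.

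For $q>0$, put $\mu=1+1/q$ and $w=p^\mu$. Direct differentiation shows that, where $p>0$, condition 2 is equivalent to each of
$$p_t+qp\Delta p+\|\nabla p\|^2\ge0,\qquad\qquad w_t+qp\,\Delta w\ge0. \tag{2}$$

We need the following facts about single-layer potentials. Let $\Gamma$ be the fundamental solution with $\Delta\Gamma=\delta_0$, and let $\omega_n$ be the area of $S$. Define
$$\mathcal K\sigma(y)=\frac1{2\omega_n}\int_S\|y-y'\|^{2-n}\sigma(y')\,dS(y'),\qquad y\in S.$$

**Lemma 1 ([17, Ch. II], specialized to the sphere).** *If $\sigma$ is bounded and measurable, then $\mathcal K\sigma$ is Hölder continuous. If $\sigma$ is Hölder continuous, then $\phi=\Gamma*(\sigma\,dS)$ is continuous and is harmonic off the support of $\sigma$. Its gradient extends continuously to $S$ from each side, and $\partial_\nu\phi=\frac12\sigma+\mathcal K\sigma$.*

### 2.1 Shielding a Static Obstacle

For a time-independent density, (2) says that the field $\nabla w$ has sources but no sinks. The next lemma places just enough sources on $S$ to keep a uniform flow out of $B_1$.

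**Lemma 2.** *There are $\gamma_n,\delta_n>0$ such that, for each unit vector $e$, there is a Hölder function $\sigma_e\ge0$ on $S$ with integral $\gamma_n$ whose potential $\phi_e$ has the following properties.*

*(a) On $S$,*
$$\partial_\nu\phi_e\ge\delta_n,\qquad e\cdot\nu+\partial_\nu\phi_e\ge0,$$
*and the second inequality is an equality on $\Sigma_e=\operatorname{supp}\sigma_e$.*

*(b) $\|\nabla\phi_e(y)\|\le C\min\{1,\|y\|^{1-n}\}$.*

*(c) There is a function $\tilde\phi_e(y)$, smooth in $(e,y)$, which satisfies (b) and $\partial_\nu\tilde\phi_e\ge\partial_\nu\phi_e-\varepsilon\delta_n/16$ on $S$. Its Laplacian is nonnegative, is supported in $B_1$, and has integral at most $\gamma_n$.*

The proof is in the Appendix. It defines $\sigma_e$, and hence $\gamma_n$, as the unique solution of
$$\sigma=2(-e\cdot y-\mathcal K\sigma)_+. \tag{3}$$

**Example 1 (The disk).** For $n=2$, $\mathcal K\sigma$ is the constant $\gamma_2/4\pi$, which we write as $\cos\varphi$. Integrating (3) gives $\gamma_2=4(\sin\varphi-\varphi\cos\varphi)$. Thus $\tan\varphi=\pi+\varphi$ with $0<\varphi<\pi/2$, and
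$$\gamma_2=4\pi\cos\varphi=2.7298\ldots$$

A ball of radius $r$ in a flow of strength $J$ therefore emits flux $\gamma_nr^{n-1}J$. This adds to the flow that the next ball must repel, which suggests exponential growth at the rate
$$\lambda_*=\gamma_nNr^{n-1}.$$

## 3. The Speed Cost of Dynamic Safe Navigation

**Problem 1.** Find the least top speed of a density feedback of order $q$ that keeps the safe set invariant and drives a.e. safe initial state to the origin.

The lower bound does not use convergence, and it constrains the environment only in one ball.

**Assumption 1 (Clutter of depth $D$).** For a point $z$:

1. $\overline{B_D(z)}\subset X_1$;
2. every obstacle whose closure ever meets $\{2\le\|x-z\|\le D\}$ is static;
3. if $\ell+2\le\|x-z\|\le D$, then $B_{\ell-1}(x)$ contains at least $N|B_\ell|$ static centers.

**Assumption 2 (One moving obstacle).** The center $c_1$ is $C^2$, and $\|c_1-z\|\le1$, $\|\dot c_1\|=v$ and $\|\ddot c_1\|\le4v^2$ for all $t\ge0$.

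### 3.1 Construction of Local Correctors

Let $\eta$ be the convolution of $\mathbf 1_{B_\ell}/|B_\ell|$ with a smooth radial probability density supported in $B_{1/2}$. Define
$$\phi_{e,r}(y)=r\phi_e(y/r),\qquad \zeta_{e,r}=\phi_{e,r}-\phi_{e,r}*\eta,$$
and define $\tilde\zeta_{e,r}$ from $\tilde\phi_e$ in the same way. By the mean value property, both correctors vanish for $\|y\|\ge\ell+1$.

Lemma 2(b) gives $\|\nabla\phi_{e,r}*\eta\|\le Cr^{n-1}$. Integrating gradients inward from radius $\ell+1$, we obtain
$$\begin{gathered}\nabla\zeta_{e,r}=\nabla\phi_{e,r}+O(r^{n-1}),\qquad |\zeta_{e,r}|\le Cr\log(1/r),\\ |\zeta_{e,r}|+\|\nabla\zeta_{e,r}\|\le Cr^{n-1}\quad\text{for }\|y\|\ge\tfrac12 .\end{gathered} \tag{4}$$
The same estimates hold with tildes.

The measure $\Delta\phi_{e,r}$ is nonnegative and has mass $\gamma_nr^{n-1}$. Also $0\le\eta\le1/|B_\ell|$, with equality on the right in $B_{\ell-1/2}$. Hence
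$$\Delta\zeta_{e,r}\le-\frac{\gamma_nr^{n-1}}{|B_\ell|}\mathbf 1_{B_{\ell-1}}\ \text{ off } r\Sigma_e,\qquad \Delta\tilde\zeta_{e,r}\ge-\frac{\gamma_nr^{n-1}}{|B_\ell|}\mathbf 1_{B_{\ell+1}}\ \text{ everywhere.} \tag{5}$$

Correctors of less than full strength give barriers, and correctors of more than full strength give controllers. The lower bound comes from two opposing estimates on
$$m(s)=\sup\{p(t,x):t\ge0,\ \|x-z\|\le s\}.$$

**Lemma 3 (Clutter flattens the density).** *There is $\lambda_0=\lambda_0(n,\ell,N,\varepsilon)>0$ with the following property. Put*
$$\lambda=\min\{\lambda_0,(1-\varepsilon)\lambda_*\},\qquad s_1=\ell+3+\frac{12n}{\varepsilon\lambda},\qquad D_0=3s_1+1+\frac2\lambda. \tag{6}$$
*Let Assumption 1 hold with $D\ge D_0$, and let $\nabla p$ be a density feedback of order $q>0$. Condition 3 of Definition 1 is needed only on the static obstacles. If $h>0$ and $p\le m(s_1)+h$ at all safe points of $\overline{B_D(z)}$ at all times, then*
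$$m(3s_1)-m(s_1)\le C'e^{-\lambda D/\mu}\,h.$$

**Lemma 4 (Motion prevents flatness).** *Let Assumption 2 hold, let $s\ge3$, and let $\overline{B_{3s}(z)}\subset X_1$. Every density feedback of order $q>0$ satisfies*
$$m(3s)-m(s)\ge c(n,q,r,s)\,v,\qquad c(n,q,r,s)>0.$$

Both proofs are in the Appendix.

### 3.2 Lower and Upper Bounds on the Top Speed

#### 3.2.1 Lower Bound

**Theorem 1.** *Let $q>0$, let $\lambda$ and $D_0$ be as in (6), and let Assumption 1 hold with $D\ge D_0$. Consider any density feedback of order $q$.*

*(a) Under Assumption 2,*
$$U\ge\frac{c'v}{D}\exp\Big(\frac q{q+1}\lambda D\Big).$$

*(b) Suppose instead that $\rho$ is independent of time and $0<U<\infty$. Apart from a set of initial states of volume at most $\varepsilon$, every safe trajectory starting in $B_1(z)$ needs time at least*
$$\frac{c'}{UD}\exp\Big(\frac q{q+1}\lambda D\Big)$$
*to reach distance one from its initial state.*

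**Proof.** We may assume $U<\infty$. At any time, a safe point of $\overline{B_D(z)}$ can be joined to a safe point of $B_1(z)$ by a safe path of length at most $\frac\pi2(D+1)$. To see this, take the straight segment and replace each chord through an obstacle by a shortest spherical arc. Lemma 3 therefore applies with every $h>\frac\pi2(D+1)U$. Writing $m_1=m(s_1)$ and $m_2=m(3s_1)$, we get
$$m_2-m_1\le C'UD\,e^{-\lambda D/\mu}. \tag{7}$$

**Speed.** Lemma 4 gives $m_2-m_1\ge c'v$. Since $1/\mu=q/(q+1)$, (7) proves (a).

**Travel time.** The function $w$ is continuous and nonnegative. By (2), $\Delta w\ge0$ where $w>0$. Hence $w$ is subharmonic in $B_D(z)$.

Choose $x_1\in\overline{B_{s_1}(z)}$ with $p(x_1)=m_1$. The ball $B=B_{2s_1}(x_1)$ contains $B_1(z)$ and lies in $B_{3s_1}(z)$. The mean of $m_2^\mu-w$ over $B$ is at most
$$m_2^\mu-m_1^\mu\le\mu m_2^{\mu-1}(m_2-m_1).$$
On $B$ we also have $m_2^\mu-w\ge m_2^{\mu-1}(m_2-p)\ge0$. So the mean of $m_2-p$ is at most $\mu(m_2-m_1)$, a bound that is trivial if $m_2=0$. By Markov's inequality, $m_2-p\le C'(m_2-m_1)$ on $B_1(z)$ outside a set of volume at most $\varepsilon$.

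If a safe trajectory from such a point first reaches distance one at time $T$, then
$$1\le T\int_0^T\|\dot x\|^2dt=T\,[p(x(T))-p(x(0))]\le C'T(m_2-m_1).$$
Together with (7), this proves (b). ∎

#### 3.2.2 Matching Construction

**Theorem 2.** *There is $r_0=r_0(n,\ell,N,\varepsilon)>0$ with the following property. Suppose that all obstacles have radius $r\le r_0$, and that at every time each ball of radius $\ell+1$ contains at most $N|B_\ell|$ centers.*

*(a) Let $q>0$ and $D\ge1$, and suppose that $\dot c_k(t)=0$ whenever $\|c_k(t)\|>D$. Then there is a density feedback of order $q$ with*
$$U\le C'vD^n\exp\Big(\frac q{q+1}(1+\varepsilon)\lambda_*D\Big).$$

*(b) With no restriction on where the obstacles move, there is a density feedback of order $0$ with $U\le C'v$.*

*In both cases the density is positive and the transport inequality is strict on $X_1$. The safe set is invariant, and a.e. safe trajectory converges to the origin. The input at $x$ uses only the current positions of the obstacles within distance $\ell+1$ of $x$.*

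**Proof.** Put $\Lambda=(1+\varepsilon)\lambda_*$, and take $r_0$ so small that $\Lambda\le1$. With $s=\|x\|$, define
$$a(s)=s^{-n}e^{-\Lambda s},\qquad b(x)=\int_s^\infty a(\tau)\,d\tau .$$
Then $\|\nabla b\|=a$ and $\Delta b=(\Lambda+1/s)a$. For $s\ge1/8$ we have $a/C\le b\le a/\Lambda$.

Let $a_k=a(\|c_k\|)$ and $e_k=-c_k/\|c_k\|$, so that $\nabla b(c_k)=a_ke_k$. On $X_1$, set
$$W(t,x)=b(x)+\Big(1+\frac\varepsilon2\Big)\sum_ka_k\,\tilde\zeta_{e_k,r}(x-c_k(t)). \tag{8}$$
Extend $W$ into $B_{1/4}$ as follows. Multiply the sum by a smooth radial cutoff that is $0$ for $s\le1/8$ and $1$ for $s\ge1/5$. Inside $B_{1/8}$, replace $b$ by a smooth radial continuation whose radial derivative is negative for $s>0$.

At most $C$ terms of the sum are nonzero at any point. For each of them, $\|c_k\|\ge\max\{1,s-\ell-1\}$, and so
$$a_k\le e^{\Lambda(\ell+1)}(1+C/s)\,a(s). \tag{9}$$
By (4), $b/2\le W\le2b$ when $r_0$ is small. Differentiating (8), and using $\|\dot e_k\|\le v$ and $|\dot a_k|\le Cva_k$, we obtain on $X_1$
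$$c'a\le W\le C'a,\qquad\|\nabla W\|\le C'a,\qquad|W_t|\le C'va. \tag{10}$$
By (5), (9) and the bound on the number of centers,
$$\frac{\Delta W}a\ge\Lambda+\frac1s-\Big(1+\frac\varepsilon2\Big)\lambda_*e^{\Lambda(\ell+1)}\Big(1+\frac Cs\Big)\ge\frac\varepsilon4\lambda_* \tag{11}$$
on $X_1$, again for small $r_0$.

On the boundary of obstacle $k$ we have $\nabla b=a_k(e_k+O(r))$. Lemma 2 and (4) give
$$\frac{\partial_\nu W}{a_k}\ge e_k\cdot\nu+\Big(1+\frac\varepsilon2\Big)\partial_\nu\phi_{e_k}-\frac{\varepsilon\delta_n}8-Cr\ge\frac{\varepsilon\delta_n}4 . \tag{12}$$

**Choice of density.** For (a), take $\rho=W^{1/(q+1)}$, so that $p=\beta W^{1/\mu}$. Then
$$\rho_t+\nabla\cdot(\rho u)=\frac{\rho^{-q}}{q+1}\,(W_t+qp\,\Delta W).$$
Set $\beta=Mv\,a(D+\ell+1)^{-1/\mu}$. On $X_1\cap B_{D+\ell+1}$, (10) gives $p\ge c'Mv$. Outside $B_{D+\ell+1}$ we have $W_t=0$. By (10) and (11), the transport inequality is strict once $M$ is a large constant of type $C'$. Moreover $U\le C'\beta$, which is the stated bound.

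For (b), take $\rho=W$ and $\beta=Mv$. Then $\rho_t+\nabla\cdot(\rho u)=W_t+\beta\Delta W$, which is positive on $X_1$ for large $M$. By (10) and the choice of extension, $\|u\|=\beta\|\nabla W\|/W\le C'v$.

**Avoidance.** By (12), $u\cdot\nu>0$ on every obstacle boundary. On an obstacle that is moving, (10) and (12) give $u\cdot\nu\ge c'Mv$, which exceeds $v$ for large $M$. Thus condition 3 holds strictly, and the safe set is invariant.

**Convergence.** On $1/8\le s\le1/4$, the cut-off sum and its gradient are $O(r^{n-1})$ by (4). For small $r_0$, the radial velocity there is negative, uniformly in time. In $B_{1/8}$ the feedback is time-independent, radial and inward. Hence every trajectory that reaches $\overline{B_{1/4}}$ converges to the origin.

Every sufficiently large ball $B_R$ is forward invariant, because $W=b$ near its boundary. On $X_1\cap B_R$, the density has positive upper and lower bounds, and the estimates above give $\rho_t+\nabla\cdot(\rho u)\ge\chi\rho$ for some $\chi>0$, uniformly in time.

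Let $F_t$ be the flow, and let $Z\subset B_R$ be the set of initial states that never reach $\overline{B_{1/4}}$. Liouville's formula yields
$$e^{\chi t}\int_Z\rho(0,x)\,dx\le\int_{F_t(Z)}\rho(t,x)\,dx\le|B_R|\sup\rho .$$
Letting $t\to\infty$ gives $|Z|=0$. Since $R$ can be arbitrarily large, the proof is complete. ∎

**Remark 1.** Separation of the centers implies the counting hypothesis of Theorem 2 with $\ell=2$ and some $N=N(n)$. Part (b) therefore covers every environment of Section 2 whose obstacles have a common radius $r\le r_0(n)$.

**Remark 2.** Theorem 1 concerns feedbacks tied to their certificate as in Definition 1. It does not cover saturated gradients or the optimization-based inputs of [12, 13]. It also does not cover designs that drop the inequality inside obstacles on which $\rho>0$. Boundedness of $\rho$ cannot be omitted: adding $Me^{Mt}$, with $M$ large, to a bounded smooth potential with bounded derivatives enforces (2) without changing the feedback.

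## 4. Case Studies

### 4.1 One Moving Obstacle in a Lattice

For large $D$, let $z=(D,0,\dots,0)$. Place static balls of radius $r$ at all $c\in\mathbb Z^n$ with $0<\|c\|\le3D$ and $\|c-z\|\ge2$. Add one ball of radius $r$ with center
$$c_1(t)=z+\tfrac14(\cos4vt,\ \sin4vt,\ 0,\dots,0).$$
There are $L=\Theta(D^n)$ obstacles. Let $U_q(D,r)$ be the infimum of the top speeds in Problem 1.

**Corollary 1.** *Fix $q>0$. For each fixed $r\le1/4$, $U_q\ge v\exp(\Omega(L^{1/n}))$. Moreover,*
$$\lim_{r\to0}\liminf_{D\to\infty}\frac{\log(U_q/v)}{r^{n-1}D}=\lim_{r\to0}\limsup_{D\to\infty}\frac{\log(U_q/v)}{r^{n-1}D}=\frac q{q+1}\,\gamma_n .$$
*For each sufficiently small $r$, $U_0/v$ is bounded independently of $D$.*

**Proof.** Assumption 2 holds, and Assumption 1 holds with depth $D-\ell$ and a value of $N$ that tends to one as $\ell\to\infty$. The hypotheses of Theorem 2 hold for small $r$, with $D+1$ in place of $D$ and another value of $N$ that tends to one. For small $r$, the minimum in (6) equals $(1-\varepsilon)\lambda_*$. Apply both theorems, and let $D\to\infty$, then $r\to0$, and finally $\ell\to\infty$ and $\varepsilon\to0$. ∎

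In the plane, the best density for the design (1) thus needs top speed $v\exp((1.3649\ldots+o(1))\,rD)$ in this limit. Equivalently, the distance from the target at which the robot can dodge the moving ball grows only logarithmically with its speed advantage. The bound on $U_0$ shows that the task itself imposes no such cost.

### 4.2 The Inverse Bump Density

In the same environment, consider the density of [1],
$$\rho_o(t,x)=\frac{\prod_k\Psi(\|x-c_k(t)\|)}{V(\|x\|)^{\alpha}},\qquad V(s)=s^2+\kappa,\qquad \Psi=\theta+(1-\theta)\Phi .$$
Here $\Phi$ is a fixed smooth nondecreasing function that equals $0$ on $[0,r]$ and $1$ beyond a sensing radius $r_s\in(r,1/4]$. The constant $\kappa>0$ is also fixed.

Condition 3 fails at radius $r$, because $\Psi'(r)=0$. In [1], avoidance is required only from an initial set away from the obstacles. We take this set to be the exterior of the sensing regions. The exponential cost persists under that requirement.

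**Corollary 2.** *Suppose that $\alpha,\beta>0$ and $\theta\in(0,1)$ are such that $u=\beta\nabla\rho_o$ satisfies the transport inequality on $X_1$. Suppose also that a.e. trajectory starting outside the sensing regions at time zero avoids the obstacles. Then, for large $D$, we have $\alpha\ge c'D$ and $U\ge ve^{c'D}$. Here $c'$ and the threshold for $D$ may depend on $\Phi$ and $\kappa$, but not on $\alpha,\beta,\theta$.*

We do not assert that such parameters exist.

**Proof.** Let $c$ be a static center. At $x=c+\tau\nu$, with $0<\tau\le1/2$,
$$\partial_\nu\log\rho_o=\frac{\Psi'(\tau)}{\Psi(\tau)}-2\alpha\,\frac{c\cdot\nu+\tau}{\|c\|^2+\tau^2+2\tau\,c\cdot\nu+\kappa}.$$
The last fraction increases with $c\cdot\nu$, so the expression is smallest at $\nu=c/\|c\|$. The feedback is tangent to the ray in that direction.

Suppose that the expression were negative on this ray for all $\tau\in[r,r_s]$. It would then be negative for all $\tau\in(0,1/2]$. The trajectory from $\tau=1/2$, and all nearby trajectories, would enter the obstacle. Hence condition 3 holds on a whole sphere of some radius $r_k\in[r,r_s]$.

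Apply Lemma 3 with these radii, with $q=1$ and depth $D/2$. Write $m_1=m(s_1)$ and $m_2=m(3s_1)$. Every segment of unit length contains a point outside the sensing regions. Therefore
$$\beta V(D)^{-\alpha}\le m_1\le\beta V(D-s_1)^{-\alpha},\qquad m_2\ge\beta V(D-2s_1)^{-\alpha}.$$
For large $D$ this gives $m_2-m_1\ge m_1\alpha/D$. On $\overline{B_{D/2}(z)}$ we have $p\le4^\alpha m_1$. Lemma 3 now yields
$$\alpha/D\le C'e^{-\lambda D/4}(4^\alpha-1)\le C'e^{-\lambda D/4}\alpha4^\alpha,$$
so $\alpha\ge c'D$.

States within $r/2$ of $c_1(\pi/4v)$ lie outside the sensing regions at time zero. To avoid the moving ball, they must move a distance at least $r/2$ by time $\pi/4v$. Hence $\|u\|\ge c'v$ somewhere in $B_1(z)$, and so
$$\beta(1+\alpha)V(D-1)^{-\alpha}\ge c'v.$$
Next, integrate $u$ along a safe path of length at most $CD$ from a point of norm at least $D$ to the origin. Since $\alpha\geq1$ for large $D$, this gives $U\ge c'\beta V(D/2)^{-\alpha}/D$. Combining the two bounds, $U/v\ge c'3^\alpha/(D(1+\alpha))$, which is exponentially large in $D$. ∎

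## 5. Conclusions

In uniform clutter with one persistently moving obstacle, using a bounded density both as certificate and as potential forces an exponentially large top speed. For small balls, we determined the best rate over all densities that keep the safe set invariant. We also showed that following the gradient of the logarithm of a suitable density retains the certificate with top speed $O(v)$. We have not determined the exact rate for large obstacles or treated a moving target. For general densities, we also leave open the case where avoidance is required only from a smaller initial set.

## 6. Appendix

**Proof of Lemma 2.** The operator $\mathcal K$ is bounded, self-adjoint and positive semidefinite on $L^2(S)$. Indeed, its quadratic form is a positive multiple of the Newtonian energy if $n\ge3$, and of $(\int\sigma)^2$ if $n=2$. Hence
$$\tfrac14\|\sigma\|_{L^2}^2+\tfrac12\langle\mathcal K\sigma,\sigma\rangle+\langle e\cdot y,\sigma\rangle$$
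has a unique minimizer $\sigma_e$ over $\sigma\ge0$. It is characterized by $\frac12\sigma+\mathcal K\sigma+e\cdot y\ge0$, with equality where $\sigma>0$. This is equivalent to (3).

Equation (3) gives $0\le\sigma_e\le2$ and $\sigma_e\not\equiv0$. By Lemma 1, it also shows that $\sigma_e$ is Hölder continuous. Uniqueness gives $\sigma_{Qe}(Qy)=\sigma_e(y)$ for every orthogonal $Q$, so $\gamma_n=\int\sigma_e>0$ does not depend on $e$.

Since $\|y-y'\|\le2$ on $S$, we have $\mathcal K\sigma_e\ge\delta_n:=2^{1-n}\gamma_n/\omega_n$. Lemma 1 now proves (a). It also gives boundedness of $\nabla\phi_e$, and the decay of $\nabla\Gamma$ completes (b).

For (c), take $\tau<1$ close to one and mollify $\tau\phi_e(y/\tau)$ with a radial kernel of radius less than $1-\tau$. The Laplacian of the result is nonnegative, is supported in $B_1$, and has mass $\tau^{n-1}\gamma_n$. On $S$ its gradient is $\nabla\phi_e(y/\tau)$, which tends uniformly to the exterior gradient of $\phi_e$ as $\tau\to1$. Smoothness in $e$ follows from equivariance under rotations. ∎

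**Contact points.** The remaining proofs use the following observation. Let $G\subset[0,\infty)\times\mathbb R^n$ be closed and bounded in space. Let $f$ be continuous and bounded on $G$, and positive somewhere. For every sufficiently small $\tau>0$, the function $f-\tau t$ attains a positive maximum on $G$. We call a maximizer a *contact point*. If it is interior to $G$ relative to $[0,\infty)\times\mathbb R^n$, and $f$ is $C^{1,2}$ near it, then
$$f_t\le\tau,\qquad\nabla f=0,\qquad\Delta f\le0 \tag{13}$$
there. This also holds when the contact time is zero.

**Proof of Lemma 3.** Translate coordinates so that $z=0$.

*The barrier.* Let $b(x)=e^{\lambda\|x\|}$. For each static center $c_k\ne0$, put
$$g_k=\lambda b(c_k),\qquad e_k=\frac{c_k}{\|c_k\|},\qquad\vartheta_k=\frac{\lambda}{(1-\varepsilon/2)\gamma_nNr_k^{n-1}} .$$
By (6), $\vartheta_k\le(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. Also $\vartheta_kr_k^{n-1}\le C\lambda$. On $s_1\le\|x\|\le D$, define
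$$\Xi(x)=b(x)+\sum_k\vartheta_kg_k\,\zeta_{e_k,r_k}(x-c_k).$$
This function is continuous, and it is smooth off the sets $P_k=c_k+r_k\Sigma_{e_k}$. At most $C$ terms are nonzero at any point. We take $\lambda_0$ small enough for the following three estimates.

First, (4) gives $|\Xi-b|\le C\lambda b$, so $b/2\le\Xi\le2b$.

Second, (5) and Assumption 1 give, off the sets $P_k$,
$$\Delta\Xi\le\lambda b\Big(\lambda+\frac{n-1}{s_1}-\frac{\lambda e^{-\lambda\ell}}{1-\varepsilon/2}\Big)\le-\frac{\varepsilon\lambda^2}4 . \tag{14}$$
Here we used $(n-1)/s_1\le\varepsilon\lambda/12$ and $e^{-\lambda\ell}/(1-\varepsilon/2)\ge1+\varepsilon/3$.

Third, on $P_k$ we have $\nabla b=g_k(e_k+O(\lambda))$, because $1/s_1\le\lambda$. Lemma 2(a) gives $\partial_\nu\phi_{e_k}=-e_k\cdot\nu\ge\delta_n$ there. By (4),
$$\partial_\nu\Xi=g_k\big[(1-\vartheta_k)\,e_k\cdot\nu+O(\lambda)\big]\le g_k\Big[-\frac{\varepsilon\delta_n}2+C\lambda\Big]<0 . \tag{15}$$
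Thus the barrier violates the avoidance condition wherever it fails to be smooth.

*Comparison.* Obtain $\Omega$ from the annulus $s_1<\|x\|<D$ by deleting the closed obstacles that meet the sphere $\|x\|=D$. Each point of $\partial\Omega$ either has norm $s_1$, or is safe and has norm at least $D-1$. Write
$$m_1=m(s_1),\qquad E(y)=(m_1+y)^\mu-m_1^\mu,\qquad A=2e^{-\lambda(D-1)}E(h)>0.$$
Then $f=w-m_1^\mu-A\Xi$ is nonpositive on $[0,\infty)\times\partial\Omega$.

Suppose that $f$ is positive somewhere in $[0,\infty)\times\overline\Omega$, and take a contact point $(t,x)$. Then $x\in\Omega$ and $w\ge A/2$, so $w$ is $C^{1,2}$ nearby.

If $x\in P_k$, maximality in the direction $\nu$ and (15) give $\partial_\nu w\le A\,\partial_\nu\Xi<0$. This contradicts condition 3 on the static obstacle $k$.

Otherwise, (2), (13) and (14) give
$$0\le w_t+qp\,\Delta w\le\tau-q(A/2)^{1/\mu}A\varepsilon\lambda^2/4,$$
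which is false for small $\tau$. Hence $f\le0$.

*Conclusion.* The set $s_1<\|x\|\le3s_1$ lies in $\Omega$. With $d=m(3s_1)-m_1$, we obtain
$$E(d)\le2Ae^{3\lambda s_1}=E(h)/H,\qquad H=\tfrac14e^{\lambda(D-1-3s_1)}\ge1 .$$
For $j\ge1$, convexity of $y\mapsto y^\mu$ gives
$$E(jd)\le(jm_1+jd)^\mu-(jm_1)^\mu=j^\mu E(d).$$
Take $j=H^{1/\mu}$. Then $E(jd)\le E(h)$. Since $E$ is strictly increasing, $d\le H^{-1/\mu}h$. ∎

**Proof of Lemma 4.** Replace $p(t,x)$ by $p(t/v,x)/v$ and rescale the motion accordingly. This preserves (2) and condition 3, so we may assume $v=1$. Write $c=c_1$ and $M=m(3s)$.

*Step 1: the density is lower just ahead of the obstacle.* Let $y=c+r_1\dot c$ be the leading point, so that $\|\dot y\|\le2$. Put $\xi=\|x-c\|-r_1$ and $K=2n/r$. For a small $d\in(0,1/K]$, let
$$G=\{(t,x):\xi\ge0,\ \|x-y(t)\|\le d\},\qquad h=d^2/4 .$$
The set $G$ is disjoint from the closures of the other obstacles. On $G$, define
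$$\bar p=M-h+\tfrac14\big(\xi-K\xi^2+\|x-y\|^2\big).$$
We have $4\Delta\bar p\le(n-1)/r-2K+2n<0$.

As $d\to0$, uniformly on $G$, we have $\bar p_t\to-\frac14$ and $\nabla\bar p-\frac14\dot c\to0$, while $\dot c\cdot\nabla\xi\to1$. Fix $d=d(n,r)$ so that on $G$
$$\bar p_t+\|\nabla\bar p\|^2\le-\tfrac18,\qquad 0<\|\nabla\bar p\|\le\tfrac12<\dot c\cdot\nabla\xi .$$
Where $\|x-y\|=d$, we have $\bar p\ge M\ge p$.

Suppose that $p-\bar p$ is positive somewhere on $G$, and take a contact point. If $\xi=0$ there, then $\partial_\nu p\le\partial_\nu\bar p<\dot c\cdot\nu$, contrary to condition 3.

Otherwise the point is interior, and $\nabla p=\nabla\bar p\ne0$. Since $p\ge0$, this forces $p>0$. Now (2) and (13) give $0\le\tau-\frac18$, which is false for small $\tau$. Therefore $p\le\bar p$ on $G$.

Evaluating at $x=y$ shows that $M\ge h$. Put $d'=d^2/8$ and $y'=c+(r_1+d')\dot c$, so that $\|\dot y'\|\le3$. On $\overline{B_{d'}(y')}$ we have $0\le\xi\le\|x-y\|\le2d'$. Hence
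$$p\le M-h/2\quad\text{on }\overline{B_{d'}(y'(t))},\qquad t\ge0. \tag{16}$$

*Step 2: the deficit spreads.* Put $R=s+3$ and $\varrho=\|x-y'(t)\|$. Since $\|y'-z\|\le2$, the annulus $d'\le\varrho\le R$ lies in $\overline{B_{3s}(z)}$. On this annulus define
$$\hat p=M-\iota\,(e^{-J\varrho}-e^{-JR}),\qquad J=\frac{n-1}{d'}+\frac{10}{qh},\qquad\iota=\min\Big\{\frac h2,\frac1J\Big\}.$$
Then $\hat p\ge M-h/2\ge h/2$. By (16) and the definition of $M$, we have $p\le\hat p$ on both boundary spheres. With $g=\iota Je^{-J\varrho}\le1$,
$$\hat p_t+\|\nabla\hat p\|^2\le4g,\qquad\Delta\hat p\le-\frac{10}{qh}\,g .$$
At a contact point of $p-\hat p$ we would have $p>h/2$. Then (2) and (13) would give
$$0\le\tau+4g-5g\le\tau-\iota Je^{-JR},$$
which is false for small $\tau$. Hence $p\le\hat p$ on the annulus.

Every point of $\overline{B_s(z)}$ has $\varrho\le R-1$. Together with (16), this gives
$$m(s)\le M-\iota\,(e^{-J(R-1)}-e^{-JR}).$$
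The subtracted constant is positive and depends only on $n,q,r,s$. Undoing the rescaling multiplies it by $v$. ∎
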